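\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\abs}[1]{| #1 |}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\bp}{\bar p}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\med}{median}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
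\newtheorem{fact}[theorem]{Fact}
\allowdisplaybreaks

\title{Optimal Query Complexity of One-shot Active Learning\\ for Multiple Neuron Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-shot active learning for multiple models, a single batch of labels is used to fit a Lipschitz neuron, under the $\ell_p$ loss, on each of $k$ given $d$-dimensional representations of a dataset. Huang, Li, Sun and Tang showed that $\tilde O(\eps^{-4}Td^{\max\{p/2-1,0\}})$ labels give each model a constant-factor approximation with additive error parameter $\eps$, where $T$ is the sum of the maximum Lewis weights. Later work improved the dependence on $\eps$ for one model, with bounds that still contain polylogarithmic factors.

We prove that, for every $p\in[1,\infty)$,
\[
O\Big(\frac{Td^{\max\{p/2-1,0\}}\log (2k)}{\eps\,\gamma^{\max\{p-1,1\}}}\Big)
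\]
labels give all $k$ models a $(1+\gamma)$-approximation with additive error parameter $\eps$. For large $d$ and small $\eps\le\gamma$, we prove a lower bound of the same form, with $\log(2kd/T)$ in place of $\log(2k)$.

For a single model, this determines the query complexity up to a constant factor. It is $\Theta(d^{\max\{p/2,1\}}/\eps)$ for a constant-factor approximation and $\Theta(d^{\max\{p/2,1\}}/\eps^{\max\{p,2\}})$ for a $(1+\eps)$-approximation.
\end{abstract}

\section{Introduction}

A labeled dataset often has to serve several networks, for example versions of one system that run on different hardware. Active learning (AL) lowers the cost of labeling by choosing which instances to annotate. If the choice is made in rounds, every network has to be retrained in every round. A \emph{one-shot} algorithm avoids this by fixing all of its queries before it sees any label.

Huang et al.~\cite{HLST} formalize the task as follows. The backbones of $k$ networks are frozen, and they produce known feature matrices $A^1,\dots,A^k\in\R^{n\times d}$. The entries of the label vector $\bm y\in\R^n$ are revealed only by queries, and no relation between $\bm y$ and the features is assumed. The activation $f:\R\to\R$ is a known $L$-Lipschitz function with $f(0)=0$, applied to vectors entrywise. Let $\bth^j$ minimize $\norm{f(A^j\bth)-\bm y}_p^p$, with ties broken in favor of the smallest $\norm{A^j\bth}_p$. We want solutions $\tilde\bth^1,\dots,\tilde\bth^k$ such that
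\begin{equation}\label{eq:goal}
\norm{f(A^j\tilde\bth^j)-\bm y}_p^p\le(1+\gamma)\norm{f(A^j\bth^j)-\bm y}_p^p+\eps L^p\norm{A^j\bth^j}_p^p .
\end{equation}
Without the additive term, no number of queries polynomial in $d$ is enough~\cite{GHM}.

Two choices of $\gamma$ have been studied. For a large constant $\gamma$, Huang et al.\ sample row $i$ with probability proportional to $\max_jw_i(A^j)$, where $w_i$ is the $\ell_p$ Lewis weight. With $T=\sum_i\max_jw_i(A^j)$, their main theorem uses
\[
O\big(\eps^{-4}Td^{\max\{p/2-1,0\}}\log^2d\,\log(dT/\eps)\big)
\]
queries, and they announce without proof that $\eps^{-4}$ can be lowered to $\eps^{-2}$. For $\gamma=\eps$ and $k=1$, Li and Tai~\cite{LiTai} use $O(d^{\max\{p/2,1\}}\eps^{-\max\{p,2\}}\operatorname{polylog}(d/\eps))$ queries. To our knowledge this is the best upper bound stated so far for either choice of $\gamma$, apart from the $\eps^{-4}$ bound above when $\gamma$ is constant and $p>4$.

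Both algorithms minimize a sampled loss, and both analyses need the sample to be a subspace embedding. With independent samples this requires $\Omega(d\log d)$ rows in the worst case, by the coupon collector's problem. In this paper we keep the sampling distribution of~\cite{HLST} and change the way the labels are used. We fit several models on independent batches and take the coordinatewise median of their predictions, which leads to a constant-factor solution. We then use this solution as a control variate, so that the part of the loss that is hardest to sample is computed exactly from the features. Neither step needs a subspace embedding.

\paragraph{Theoretical Results.} Throughout the paper we write
\[
D=d^{\max\{p/2,1\}},\qquad \bp=\max\{p-1,1\}.
\]

\begin{theorem}[Informal version of Corollary~\ref{cor:multi} and Theorem~\ref{thm:lower}]\label{thm:intro}
Let $p\ge1$ and $\eps,\gamma\in(0,1]$. There is a one-shot algorithm that makes
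\[
O\Big(\frac{Td^{\max\{p/2-1,0\}}\log(2k)}{\eps\gamma^{\bp}}\Big)
\]
queries and, with probability at least $0.9$, satisfies \eqref{eq:goal} for all $j\in[k]$ simultaneously. Conversely, if $\eps\le\gamma$ is small and $d$ is large in terms of $\eps$, then in the worst case every one-shot algorithm needs this order of queries, with $\log(2kd/T)$ in place of $\log(2k)$.
\end{theorem}

The two bounds agree up to a constant factor when $k=O(1)$ and also when $T\le d\sqrt k$. Small $T$ is the case of practical interest, since Huang et al.\ observe that $T$ grows slowly with $k$ on real data. Table~\ref{tab:results} shows the consequences for one model.

\begin{table}[ht]
\centering\small
\caption{Query complexity for $k=1$. The notation $\tilde O$ hides polylogarithmic factors, while $\Theta$ hides only constants. The lower bounds assume that $d$ is large in terms of $\eps$.}\label{tab:results}
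\begin{tabular}{llll}
\toprule
Setting & Previous upper bound & Previous lower bound & This paper\\
\midrule
constant $\gamma$, $p\le2$ & $\tilde O(d/\eps^2)$ \cite{GTX,LiTai} & & $\Theta(d/\eps)$\\
constant $\gamma$, $p>2$ & $\tilde O(d^{p/2}/\eps^{\min\{p,4\}})$ \cite{HLST,LiTai} & & $\Theta(d^{p/2}/\eps)$\\
$\gamma=\eps$, $p\le2$ & $\tilde O(d/\eps^2)$ \cite{LiTai} & $\Omega(d/\eps^2)$ \cite{LiTai} & $\Theta(d/\eps^2)$\\
$\gamma=\eps$, $p>2$ & $\tilde O(d^{p/2}/\eps^p)$ \cite{LiTai} & $\Omega\big(\frac{d^{p/2}}{\eps^p\log^{p/2}(d/\eps)}\big)$ \cite{ILTW} & $\Theta(d^{p/2}/\eps^p)$\\
\bottomrule
\end{tabular}
\end{table}

The factor $\log(2k)$ is absent from~\cite{HLST}. The result there is stated for all models at once, but its proof applies the single-model theorem to a fixed $j$, and so gives success probability $0.9$ for each model separately. Under that requirement our bound has no $\log(2k)$ either. Our lower bound shows that simultaneous success is impossible without a dependence on $k$.

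Our results concern the number of labels. As in the earlier work, we assume an oracle for the nonconvex minimization problems that arise, although our problems differ in form from theirs. We make no claim about running time and report no experiments.

\section{Related Work}

Active linear regression is the case $f(t)=t$, where no additive term is needed. Chen and Price~\cite{ChenPrice} obtain the optimal $O(d/\eps)$ queries for $p=2$. Bounds that are tight up to logarithmic factors are given in~\cite{ChenDer,PPP} for $p=1$ and by Musco et al.~\cite{MMWY} for other $p$. These rely on Lewis weight sampling~\cite{Lewis,CP}. Dai and Kosov~\cite{DK} recently proved that $O(d\log d)$ independent samples give a constant-distortion subspace embedding for every $p\in(0,2)$, which is the optimal order for independent sampling.

Gajjar et al.~\cite{GHM} introduce the problem with a Lipschitz activation, for $p=2$. Gajjar et al.~\cite{GTX} reach $\tilde O(d/\eps^2)$ queries by adding a penalty on $\norm{A\bth}_2^2$, a device that we also use. Li and Tai~\cite{LiTai} combine such a penalty with a localized deviation bound and a bootstrapping argument. The scaling of their deviation bound suggests a $1/\eps$ rate for constant $\gamma$ up to polylogarithmic factors, although their main theorem concerns $\gamma=\eps$. In et al.~\cite{ILTW} extend this upper bound to unknown activations, which we do not consider, and prove the lower bound in Table~\ref{tab:results}. Our hard instances build on two ideas from this line of work: hiding a large label among nearly orthogonal rows~\cite{MMWY,ILTW}, and placing slightly biased labels on opposite rows~\cite{LiTai}.

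Our median step is inspired by PAC learning. Aden-Ali et al.~\cite{AHLZ} remove a logarithmic factor by taking the majority of three empirical risk minimizers, and they analyze it through the probability that one minimizer errs at a given point. H{\o}gsgaard et al.~\cite{HLZ} adapt this to the median of three interpolators in regression. We use a real-valued analogue of that pointwise error, in an agnostic setting with an unbounded loss. Rademacher processes with a negative offset appear in Liang et al.~\cite{LRS}, and discarding very large residuals is used in~\cite{MMWY}. Control variates and the median of means are classical. Our main technical contribution is a deviation bound without logarithmic factors for every $p\ge1$ (Lemma~\ref{lem:key}), which serves both steps of the algorithm.

\section{Our Approach}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. All feature matrices have rank $d$. Unless stated otherwise, $c,C,C_1,\dots$ and the constants hidden in $\lesssim$ and $O(\cdot)$ are positive and depend only on $p$.

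\paragraph{Lewis Weights.} We use the weights to turn the regression problem into a problem on a probability space.

\begin{definition}[$\ell_p$ Lewis Weights]
Let $A\in\R^{n\times d}$ have nonzero rows $\bm a_1,\dots,\bm a_n$. Its Lewis weights are the positive numbers $w_i=w_i(A)$ with $w_i^{2/p}=\bm a_i^\top \Sigma^{-1}\bm a_i$, where $\Sigma=\sum_iw_i^{1-2/p}\bm a_i\bm a_i^\top$. A zero row is given weight $0$.
\end{definition}

The weights exist, are unique and sum to $d$~\cite{Lewis,CP}. A zero row adds the same nonnegative amount to the loss of every $\bth$, so we may delete such rows when proving \eqref{eq:goal} for one model.

Let $\mu_i=w_i/d$. For $g:[n]\to\R$, write $Pg=\sum_i\mu_ig(i)$ and $\norm g=(P\abs g^p)^{1/p}$. Thus a norm without a subscript is the $L_p(\mu)$ norm. For a probability measure $\nu$ on $[n]$, we write $\norm g_\nu$ for the $L_2(\nu)$ seminorm. We identify $\bth$ with the function $x(i)=\mu_i^{-1/p}L\bm a_i^\top\bth$, and let $X$ be the space of these functions. Put
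\[
f_i(t)=\mu_i^{-1/p}f(\mu_i^{1/p}t/L),\qquad h_x(i)=f_i(x(i)),\qquad \bar y(i)=\mu_i^{-1/p}y_i .
\]
Each $f_i$ is $1$-Lipschitz, and
\[
\cL(x):=\norm{h_x-\bar y}^p=\norm{f(A\bth)-\bm y}_p^p,\qquad \norm x^p=L^p\norm{A\bth}_p^p .
\]
Finally, let $\bm b_i=\sqrt d\,w_i^{-1/p}\Sigma^{-1/2}\bm a_i$. The definition of the weights gives
\begin{equation}\label{eq:iso}
X=\{i\mapsto\ip{\bm b_i}{\bm v}:\bm v\in\R^d\},\qquad\norm{\bm b_i}_2^2=d,\qquad\sum_i\mu_i\bm b_i\bm b_i^\top=I_d .
\end{equation}

\paragraph{Rademacher and Gaussian Processes.} Let $N(V,\norm\cdot_*,R)$ be the least number of closed $\norm\cdot_*$-balls of radius $R$, centered in $V$, that cover $V$. The following results are classical; see~\cite[Chapters 3 and 4]{LT}.

\begin{fact}\label{fact:tools}
Let $V\subset\R^m$ be bounded. Let $\bm\sigma$ be a vector of independent random signs, let $\bm g$ be a standard Gaussian vector, and put $S=\sup_{\bm v\in V}\ip{\bm\sigma}{\bm v}$.
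\begin{enumerate}
\item[(a)] (Contraction) If $\xi_s$ is $c_s$-Lipschitz, then $\E\sup_V\sum_s\sigma_s\xi_s(v_s)\le\E\sup_V\sum_s\sigma_sc_sv_s$.
\item[(b)] (Concentration) $S-\E S$ is subgaussian with parameter $O(\sup_V\norm{\bm v}_2)$.
\item[(c)] (Kahane) $(\E\sup_V\abs{\ip{\bm\sigma}{\bm v}}^4)^{1/4}\lesssim\E\sup_V\abs{\ip{\bm\sigma}{\bm v}}$.
\item[(d)] (Comparison) $\E S\le\sqrt{\pi/2}\,\E\sup_V\ip{\bm g}{\bm v}$. Moreover, the expected supremum of a centered Gaussian process is monotone in the variances of its increments.
\item[(e)] (Sudakov) $R\sqrt{\log N(V,\norm\cdot_2,R)}\lesssim\E\sup_V\ip{\bm g}{\bm v}$ for every $R>0$.
\end{enumerate}
Also, the maximum of $N\ge1$ centered subgaussian variables with parameter $\varsigma$ has expectation $O(\varsigma\sqrt{\log N})$.
\end{fact}

\subsection{An Observation}

The reason for taking a median is already visible when $p=2$ and $\bar y=h_{x^*}$ with $\norm{x^*}\le R$. Let $\hat P$ denote the average over $m$ independent draws from $\mu$. Let $\hat x$ be chosen, by any fixed rule, among the elements of norm at most $R$ that fit these draws exactly. Its mean error $\psi(i)=\E\abs{h_{\hat x}(i)-\bar y(i)}$ is a \emph{deterministic} function, so it can serve as a weight in the contraction principle. Symmetrization, Fact~\ref{fact:tools}(a) and \eqref{eq:iso} give
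\[
\norm\psi^2=\E\,(P-\hat P)\big(\psi\,\abs{h_{\hat x}-\bar y}\big)\le\frac{2R}m\E\Big\|\sum_{s=1}^m\sigma_s\psi(i_s)\bm b_{i_s}\Big\|_2\le2R\sqrt{\frac dm}\,\norm\psi .
\]
The square of the median of three numbers is at most the sum of the absolute values of their pairwise products. Hence the coordinatewise median of three independent copies of $h_{\hat x}$ has expected loss at most $3\norm\psi^2\le12dR^2/m$. We extend this argument to arbitrary labels, to every $p\ge1$ and to the factor $1+\gamma$.

\subsection{The Algorithm}

Algorithm~\ref{alg:single} trains one model. It first takes a median of penalized fits and replaces it by a nearby neuron $h_{x_0}$. To refine $x_0$, let $r=\bar y-h_{x_0}$ and $\chi(u,r)=\abs{u-r}^p-\abs u^p-\abs r^p$. Then
\begin{equation}\label{eq:split}
\cL(x)-\cL(x_0)=\norm{h_x-h_{x_0}}^p+P\chi(h_x-h_{x_0},r).
\end{equation}
The first term on the right needs no labels, so only the second is estimated. For $p\ge2$ we truncate it, setting
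\begin{equation}\label{eq:trunc}
\chi_\gamma(u,r)=\begin{cases}\chi(u,r),&1\le p<2,\\[1mm]
\displaystyle\int_0^u\partial_t\chi(t,r)\,\mathbf 1\{\gamma\abs r\le\abs t\le\abs r/\gamma\}\,dt,&p\ge2.\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{Training One Model}\label{alg:single}
\begin{algorithmic}[1]
\Require Parameters $\eps,\gamma$; $4\ell-2$ labeled batches, each of $m$ independent draws from $\mu$. The batch averages are denoted by $P_1,\dots,P_{2\ell-1}$ and $P'_1,\dots,P'_{2\ell-1}$.
\State $\lambda\gets\eps/\gamma$
\For{$t=1,\dots,2\ell-1$}
\State $x_t\gets\argmin_{x\in X}\ P_t\abs{h_x-\bar y}^p+\lambda\norm x^p$
\EndFor
\State $\bar h(i)\gets\med_th_{x_t}(i)$ for every $i\in[n]$
\State $x_0\gets\argmin_{x\in X}\ \norm{h_x-\bar h}^p+\lambda\norm x^p$
\State Define $\hE(x)=\norm{h_x-h_{x_0}}^p+\med_tP'_t\,\chi_\gamma(h_x-h_{x_0},\bar y-h_{x_0})$
\State $\tilde x\gets\argmin_{x\in X}\ \hE(x)+\eps\norm{x-x_0}^p$
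\State \Return the vector $\tilde\bth$ corresponding to $\tilde x$
\end{algorithmic}
\end{algorithm}

All three objectives are continuous and coercive. For the last one this follows from $\abs{\chi_\gamma(u,r)}\lesssim\abs r^p+\abs r\abs u^{p-1}$. The minimizers therefore exist, and we break ties by a fixed rule.

For $k$ models, Algorithm~\ref{alg:multi} queries by maximum Lewis weights, as in~\cite{HLST}. It then thins the common sample separately for each model.

\begin{algorithm}[ht]
\caption{Training $k$ Models}\label{alg:multi}
\begin{algorithmic}[1]
\Require Matrices $A^1,\dots,A^k$; parameters $\eps,\gamma,\ell,m$.
\State $\bar w_i\gets\max_jw_i(A^j)$, \ $T\gets\sum_i\bar w_i$, \ $m_0\gets(4\ell-2)m$
\State Draw $\lceil2m_0T/d\rceil$ independent indices with probabilities $\bar w_i/T$ and query their labels
\For{$j=1,\dots,k$}
\State Keep each draw $i$ independently with probability $w_i(A^j)/\bar w_i$
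\State Obtain $\tilde\bth^j$ from Algorithm~\ref{alg:single} on the first $m_0$ kept draws (set $\tilde\bth^j=0$ if there are fewer)
\EndFor
\State \Return $\tilde\bth^1,\dots,\tilde\bth^k$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

We begin with one model. The comparison point need not be a minimizer.

\begin{theorem}\label{thm:main}
For every $p\ge1$ there are $c,C>0$ with the following property. Let $A\in\R^{n\times d}$, $\bm y\in\R^n$, $\bth^*\in\R^d$ and $\eps,\gamma\in(0,1]$, and let $f$ be $L$-Lipschitz with $f(0)=0$. Run Algorithm~\ref{alg:single} with parameters $c\eps$ and $c\gamma$, with $\ell\ge4p$ and with $m\ge CD/(\eps\gamma^{\bp})$. Then, with probability at least $1-2e^{-\ell}$,
\[
\norm{f(A\tilde\bth)-\bm y}_p^p\le(1+\gamma)\norm{f(A\bth^*)-\bm y}_p^p+\eps L^p\norm{A\bth^*}_p^p .
\]
\end{theorem}

The theorem is proved in Section~\ref{sec:proof}. We first deduce the result for several models.

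\begin{corollary}\label{cor:multi}
Let $p\ge1$ and $\eps,\gamma,\delta\in(0,1]$. With suitable parameters, Algorithm~\ref{alg:multi} makes
\[
O\Big(\frac{Td^{\max\{p/2-1,0\}}}{\eps\gamma^{\bp}}\log\frac{2k}\delta\Big)
\]
queries and, with probability at least $1-\delta$, satisfies \eqref{eq:goal} for all $j\in[k]$ simultaneously.
\end{corollary}

\begin{proof}
Use the parameters $c\eps$, $c\gamma$, $\ell=\lceil\max\{4p,\log(3k/\delta)\}\rceil$ and $m=\lceil CD/(\eps\gamma^{\bp})\rceil$. We may assume $C\ge2$, so that $m_0\ge4\ell$. The number of queries is as stated.

Fix $j$, and extend the draws to an infinite sequence for the analysis. A draw equals $i$ and is kept with probability $w_i(A^j)/T$. So each draw is kept with probability $d/T$, and the kept draws are independent with law $w_i(A^j)/d$. By Theorem~\ref{thm:main}, the first $m_0$ of them fail to give \eqref{eq:goal} with probability at most $2e^{-\ell}$. By the Chernoff bound, fewer than $m_0$ of the first $\lceil2m_0T/d\rceil$ draws are kept with probability at most $e^{-m_0/4}\le e^{-\ell}$. A union bound over $j$ gives failure probability at most $3ke^{-\ell}\le\delta$.
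\end{proof}

\paragraph{Remark.} If each model need only succeed with probability $0.9$ on its own, then $\ell=\lceil4p\rceil$ is enough. Taking $\gamma=1$ then gives approximation factor $2$ with $O(\eps^{-1}Td^{\max\{p/2-1,0\}})$ queries. This improves on~\cite{HLST} by a factor of order $\eps^{-3}\log^2d\log(dT/\eps)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section $\eps$ and $\gamma$ denote the parameters passed to Algorithm~\ref{alg:single}, and $x^*\in X$ corresponds to $\bth^*$. We assume $\ell\ge4p$ and $m\ge CD/(\eps\gamma^{\bp})$ for a large enough $C$. In particular $m\ge CD/\lambda$. The two steps of the algorithm satisfy the following lemmas.

\begin{lemma}\label{lem:pilot}
With probability at least $1-e^{-\ell}$, we have $\cL(x_0)+\lambda\norm{x_0}^p\lesssim\cL(x^*)+\lambda\norm{x^*}^p$.
\end{lemma}

\begin{lemma}\label{lem:estimate}
Conditionally on $x_0$, with probability at least $1-e^{-\ell}$, every $x\in X$ satisfies
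\[
\big|\hE(x)-(\cL(x)-\cL(x_0))\big|\le C_1\gamma\big(\cL(x)+\cL(x_0)\big)+\eps\norm{x-x_0}^p .
\]
\end{lemma}

When both events hold,
\begin{align*}
\cL(\tilde x)
&\overset{\text{(A)}}\le\cL(x_0)+\hE(\tilde x)+\eps\norm{\tilde x-x_0}^p+C_1\gamma\big(\cL(\tilde x)+\cL(x_0)\big)\\
&\overset{\text{(B)}}\le\cL(x_0)+\hE(x^*)+\eps\norm{x^*-x_0}^p+C_1\gamma\big(\cL(\tilde x)+\cL(x_0)\big)\\
&\overset{\text{(C)}}\le\cL(x^*)+2\eps\norm{x^*-x_0}^p+C_1\gamma\big(\cL(\tilde x)+\cL(x^*)+2\cL(x_0)\big)\\
&\overset{\text{(D)}}\le(1+C_2\gamma)\cL(x^*)+C_2\eps\norm{x^*}^p+C_1\gamma\cL(\tilde x).
\end{align*}
Here (A) and (C) are Lemma~\ref{lem:estimate}, and (B) is the optimality of $\tilde x$. Step (D) uses $\norm{x^*-x_0}^p\le2^{p-1}(\norm{x^*}^p+\norm{x_0}^p)$ and Lemma~\ref{lem:pilot} multiplied by $\gamma$; recall that $\gamma\lambda=\eps$. If $C_1\gamma\le1/2$, rearranging gives $\cL(\tilde x)\le(1+O(\gamma))\cL(x^*)+O(\eps)\norm{x^*}^p$. This is Theorem~\ref{thm:main} once $c$ is small enough.

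Both lemmas follow from one deviation bound. For $1\le p<2$ put
\[
a=\frac{3p-2}4,\qquad q=a+\frac p2,\qquad\varphi(t)=\min\{t,t^a\}\ \ (t\ge0),\qquad\rho(t)=\min\{t^2,\abs t^q\}.
\]
We use only that $\max\{1/4,p-1\}\le a$ and $2a<q<p$.

\begin{definition}[Regular Family]\label{def:regular}
Let $K>0$ and $\psi:[n]\to[0,\infty)$. A family $\xi=(\xi_i)_{i\in[n]}$ of real functions with $\xi_i(0)=0$ is \emph{$(K,\psi)$-regular} if $\xi_i\equiv0$ whenever $\psi_i=0$ and, for all other $i$ and all $u,v\in\R$,
\[
\abs{\xi_i(u)-\xi_i(v)}\le K\cdot\begin{cases}\psi_i^p\,\varphi(\abs{u-v}/\psi_i),&1\le p<2,\\
\psi_i^{p/2}\max\{\abs u,\abs v\}^{p/2-1}\abs{u-v},&p\ge2.\end{cases}
\]
We write $\xi(x)$ for the function $i\mapsto\xi_i(x(i))$.
\end{definition}

Regularity is preserved if each $\xi_i$ is precomposed with a $1$-Lipschitz function that vanishes at $0$.

\begin{lemma}\label{lem:key}
Let $\xi$ be a fixed $(K,\psi)$-regular family, and let $\hat P$ be the average over $m$ independent draws from $\mu$. For every $m\ge1$ and $\lambda>0$,
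\[
\E\sup_{x\in X}\Big(\abs{(\hat P-P)\xi(x)}-\lambda\norm x^p\Big)\lesssim\frac{K^2D}{m\lambda}\norm\psi^p .
\]
\end{lemma}

We first derive the two lemmas from it.

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $F=\cL(x^*)+\lambda\norm{x^*}^p$, $g_t=h_{x_t}-h_{x^*}$ and $z=x_1-x^*$. The triangle inequality and the optimality of $x_1$ give
\begin{equation}\label{eq:erm}
\E\big[P_1\abs{g_1}^p+\lambda\norm z^p\big]\le2^p\,\E\big[P_1\abs{h_{x^*}-\bar y}^p+\lambda\norm{x^*}^p\big]=2^pF .
\end{equation}
Define the deterministic quantities
\[
\psi_i=\big(\E\abs{g_1(i)}^{1/4}\big)^4,\qquad\omega_i(u)=\psi_i^p\Big((\abs u/\psi_i)^{1/4}-\tfrac12\Big)_+ ,
\]
with $\omega_i\equiv0$ if $\psi_i=0$. They are finite because a batch has finitely many outcomes.

The function $\omega_i$ vanishes for $\abs u\le\psi_i/16$. It is $2\psi_i^{p-1}$-Lipschitz, and it satisfies $\abs{\omega_i(u)-\omega_i(v)}\le\psi_i^p(\abs{u-v}/\psi_i)^{1/4}$. For $p<2$, the last two properties and $a\ge1/4$ show that $\omega$ is $(2,\psi)$-regular. For $p\ge2$, an increment is nonzero only if $\psi_i\le16\max\{\abs u,\abs v\}$, so $\omega$ is $(2\cdot16^{p/2-1},\psi)$-regular. We also have
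\[
\omega_i(u)\le16^p\abs u^p,\qquad\E\,\omega_i(g_1(i))\ge\tfrac12\psi_i^p .
\]
Apply Lemma~\ref{lem:key} to $\xi_i(u)=\omega_i\big(f_i(x^*(i)+u)-f_i(x^*(i))\big)$, for which $\xi(z)=\omega(g_1)$. Together with \eqref{eq:erm} and $m\ge CD/\lambda$, it yields
\[
\tfrac12\norm\psi^p\le\E P\xi(z)\le16^p\,\E P_1\abs{g_1}^p+\lambda\E\norm z^p+\tfrac14\norm\psi^p\le32^pF+\tfrac14\norm\psi^p .
\]
Hence $\norm\psi^p\lesssim F$.

Now let $\bar g=\bar h-h_{x^*}$, the coordinatewise median of the independent copies $g_1,\dots,g_{2\ell-1}$. For each $i$, at least $\ell$ of the numbers $\abs{g_t(i)}$ are at least $\abs{\bar g(i)}$. Therefore
\[
\E\abs{\bar g(i)}^{\ell/4}\le\sum_{I\subseteq[2\ell-1],\,\abs I=\ell}\ \prod_{t\in I}\E\abs{g_t(i)}^{1/4}\le4^\ell\psi_i^{\ell/4}=(256\,\psi_i)^{\ell/4}.
\]
Since $\ell/(4p)\ge1$, Minkowski's inequality gives
\[
\big(\E\norm{\bar g}^{\ell/4}\big)^{4p/\ell}\le\sum_i\mu_i\big(\E\abs{\bar g(i)}^{\ell/4}\big)^{4p/\ell}\le256^p\norm\psi^p .
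\]
By Markov's inequality, $\norm{\bar g}\le256e^4\norm\psi$ with probability at least $1-e^{-\ell}$. On this event the optimality of $x_0$ gives
\[
\norm{h_{x_0}-\bar h}^p+\lambda\norm{x_0}^p\le\norm{\bar g}^p+\lambda\norm{x^*}^p\lesssim F .
\]
The lemma follows because $h_{x_0}-\bar y=(h_{x_0}-\bar h)+\bar g+(h_{x^*}-\bar y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Fix $x_0$, and hence $r=\bar y-h_{x_0}$. We claim that the family $\chi_\gamma(\cdot,r(i))$ is $(K,\abs r)$-regular with $K^2\lesssim\gamma^{1-\bp}$, and that for all scalars $u,r$,
\begin{equation}\label{eq:bias}
\abs{\chi(u,r)-\chi_\gamma(u,r)}\lesssim\gamma(\abs u^p+\abs r^p).
\end{equation}
Both $\chi$ and $\chi_\gamma$ vanish if $u=0$ or $r=0$, so assume $r\ne0$. Let $\phi(t)=\abs t^p$.

For $p<2$, \eqref{eq:bias} is trivial. With $s=u-v$,
\[
\chi(u,r)-\chi(v,r)=\phi(v+s-r)-\phi(v+s)-\phi(v-r)+\phi(v),
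\]
which is symmetric in $s$ and $-r$. We have $\abs{\phi'(t)-\phi'(t')}\le4\abs{t-t'}^{p-1}$ for distinct nonzero $t,t'$. Integrating in either variable bounds the display in absolute value by $4\min\{\abs r^{p-1}\abs s,\abs r\abs s^{p-1}\}$. This is at most $4\abs r^p\varphi(\abs s/\abs r)$, because $p-1\le a<1$.

For $p\ge2$, we have $\abs{\partial_t\chi(t,r)}=\abs{\phi'(t-r)-\phi'(t)}\lesssim\abs r\max\{\abs r,\abs t\}^{p-2}$. The range $\abs t<\gamma\abs r$ omitted in \eqref{eq:trunc} thus contributes $O(\gamma\abs r^p)$. On the omitted range $\abs t>\abs r/\gamma$ the derivative is $O(\gamma\abs t^{p-1})$, which contributes $O(\gamma\abs u^p)$. This proves \eqref{eq:bias}. On the retained range, $\max\{\abs r,\abs t\}^2\le\abs r\abs t/\gamma$, so
\[
\abs{\partial_t\chi(t,r)}\lesssim\gamma^{1-p/2}\abs r^{p/2}\abs t^{p/2-1}.
\]
Integrating from $v$ to $u$ completes the proof of the claim.

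Apply Lemma~\ref{lem:key}, with $\eps$ in place of $\lambda$, to $\xi_i(u)=\chi_\gamma\big(f_i(x_0(i)+u)-f_i(x_0(i)),r(i)\big)$. The batches $P'_t$ are independent of $x_0$. By the choice of $m$, each of the independent nonnegative variables
\[
W_t=\sup_{x\in X}\Big(\abs{(P'_t-P)\chi_\gamma(h_x-h_{x_0},r)}-\eps\norm{x-x_0}^p\Big)
\]
has mean at most $\gamma\norm r^p/16$. The probability that at least $\ell$ of them exceed $\gamma\norm r^p$ is at most $4^\ell16^{-\ell}\le e^{-\ell}$. Otherwise at least $\ell$ of them are at most $\gamma\norm r^p$. In that case, for every $x$, the median in $\hE(x)$ is within $\gamma\norm r^p+\eps\norm{x-x_0}^p$ of $P\chi_\gamma(h_x-h_{x_0},r)$. The lemma now follows from \eqref{eq:split} and \eqref{eq:bias}, since $\norm r^p=\cL(x_0)$ and $\norm{h_x-h_{x_0}}^p\le2^{p-1}(\cL(x)+\cL(x_0))$.
\end{proof}

We turn to Lemma~\ref{lem:key}. Its proof uses Lemmas~\ref{lem:peel} and~\ref{lem:scale}, which are proved afterwards.

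\begin{proof}[Proof of Lemma~\ref{lem:key}]
Replacing $(\xi,\lambda)$ by $(\xi/K,\lambda/K)$, we may assume $K=1$. Let $i_1,\dots,i_m$ be the draws, and let $Z_x=\sum_s\sigma_s\xi_{i_s}(x(i_s))$. By symmetrization, the expectation in the lemma is at most $\frac2m\E\sup_x(\abs{Z_x}-\frac{m\lambda}2\norm x^p)$. Put $\Psi=\sum_s\psi_{i_s}^p$, so that $\E\Psi=m\norm\psi^p$. It is enough to show, for fixed draws and every $\Lambda>0$, that
\begin{equation}\label{eq:offset}
\E_\sigma\sup_{x\in X}\big(\abs{Z_x}-\Lambda\norm x^p\big)\lesssim D\Psi/\Lambda .
\end{equation}
Since $Z$ is symmetric and $Z_0=0$, we have $\E_\sigma\sup\abs{Z_x}\le2\E_\sigma\sup Z_x$ over any set containing $0$.

\emph{The case $p\ge2$.} If $x(i)=\ip{\bm b_i}{\bm v}$ and $\norm x^p\le t$, then \eqref{eq:iso} gives $\norm{\bm v}_2=\norm x_\mu\le t^{1/p}$ and $\abs{x(i)}\le M:=\sqrt d\,t^{1/p}$. On $[-M,M]$ the function $\xi_i$ is $\psi_i^{p/2}M^{p/2-1}$-Lipschitz. By contraction,
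\[
\E_\sigma\sup_{\norm x^p\le t}\abs{Z_x}\le2M^{p/2-1}t^{1/p}\,\E_\sigma\Big\|\sum_s\sigma_s\psi_{i_s}^{p/2}\bm b_{i_s}\Big\|_2\le2M^{p/2}\sqrt\Psi=2\sqrt{D\Psi t}.
\]
Lemma~\ref{lem:peel} now gives \eqref{eq:offset}.

\emph{The case $1\le p<2$.} We group the draws by the size of $\psi$ and give each group its own share of the penalty. For $\tau\in\{2^j:j\in\mathbb Z\}$ let
\[
I_\tau=\{s:\tau/2<\psi_{i_s}\le\tau\},\qquad Z^\tau_x=\sum_{s\in I_\tau}\sigma_s\xi_{i_s}(x(i_s)),\qquad\alpha_\tau(x)=\tau^pP\rho(x/\tau).
\]
Because $q<p<2$, for every real $u$ we have
\[
\sum_\tau\tau^p\rho(u/\tau)=\sum_{\tau\ge\abs u}\tau^{p-2}u^2+\sum_{\tau<\abs u}\tau^{p-q}\abs u^q\le C_3\abs u^p .
\]
Thus $\sum_\tau\alpha_\tau(x)\le C_3\norm x^p$.

The quantity $\psi^p\varphi(t/\psi)=\min\{\psi^{p-1}t,\psi^{p-a}t^a\}$ is nondecreasing in $\psi$. So for $s\in I_\tau$, the function $u\mapsto\tau^{-p}\xi_{i_s}(\tau u)$ has increments at most $\varphi(\abs{u-v})$. Applying Lemma~\ref{lem:scale} to these functions at the point $x/\tau$, with $\alpha=t/\tau^p$, gives
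\[
\E_\sigma\sup_{\alpha_\tau(x)\le t}\abs{Z^\tau_x}\lesssim\sqrt{d\abs{I_\tau}\tau^pt}\qquad\text{for all }t>0 .
\]
Summing over the nonempty groups and using Lemma~\ref{lem:peel}, we obtain
\[
\E_\sigma\sup_x\big(\abs{Z_x}-\Lambda\norm x^p\big)\le\sum_\tau\E_\sigma\sup_x\Big(\abs{Z_x^\tau}-\frac\Lambda{C_3}\alpha_\tau(x)\Big)\lesssim\frac d\Lambda\sum_\tau\abs{I_\tau}\tau^p\le\frac{2^pd\Psi}\Lambda .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:peel}
Let $Z_x=\sum_s\sigma_sc_s(x)$ and $\alpha:X\to[0,\infty)$. Suppose that $\E\sup_{\alpha(x)\le t}\abs{Z_x}\le\sqrt{Vt}$ for all $t>0$. Then $\E\sup_x(\abs{Z_x}-\Lambda\alpha(x))\lesssim V/\Lambda$ for all $\Lambda>0$.
\end{lemma}

\begin{proof}
We may assume $V>0$. Let $t_j=2^jV/\Lambda^2$ and $S_j=\sup_{\alpha(x)\le t_j}\abs{Z_x}$. The supremum in question is at most
\[
S_0+\sum_{j\ge1}(S_j-\Lambda t_{j-1})_+\le S_0+\sum_{j\ge1}\frac{S_j^4}{(\Lambda t_{j-1})^3}.
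\]
We have $\E S_0\le V/\Lambda$. By Fact~\ref{fact:tools}(c), $\E S_j^4\lesssim V^2t_j^2$, so the $j$-th summand has expectation $O(2^{-j}V/\Lambda)$.
\end{proof}

In the last two lemmas $1\le p<2$, and
\[
\cB_\alpha=\{x\in X:P\rho(x)\le\alpha\}.
\]
This set is bounded and contains $0$. Since $\rho(u-v)\le4(\rho(u)+\rho(v))$, we have $\cB_\alpha-\cB_\alpha\subseteq\cB_{8\alpha}$. We need its covering numbers with respect to an arbitrary measure $\nu$. To get them, we enlarge $\nu$ until it is almost invariant under a Markov kernel, by the geometric-series construction familiar from Rubio de Francia's iteration.

\begin{lemma}\label{lem:entropy}
For every probability measure $\nu$ on $[n]$, there is a probability measure $\tilde\nu\ge\nu/2$ with the following property. Let $G_x=\sum_i\sqrt{\tilde\nu_i}\,g_ix(i)$, where the $g_i$ are independent standard Gaussians. For all $\alpha>0$ and $R\ge1$,
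\begin{align}
\E\sup\{G_x:x\in\cB_\alpha,\ \norm x_{\tilde\nu}\le R\}&\lesssim\sqrt{d\alpha}\,R^{1-q/2},\label{eq:width}\\
\log N(\cB_\alpha,\norm\cdot_{\tilde\nu},R)&\lesssim d\alpha R^{-q}.\label{eq:cover}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:iso}, $Q_{ij}=\mu_j\ip{\bm b_i}{\bm b_j}^2/d$ is a stochastic matrix. Set $\tilde\nu=\sum_{s\ge0}2^{-s-1}\nu Q^s$. Then $\tilde\nu\ge\nu/2$ and $\tilde\nu Q\le2\tilde\nu$. The density
\[
v(j)=\frac{(\tilde\nu Q)_j}{\mu_j}=\frac1d\sum_i\tilde\nu_i\ip{\bm b_i}{\bm b_j}^2
\]
therefore satisfies $Pv=1$ and $P(vx^2)\le2\norm x_{\tilde\nu}^2$.

Again by \eqref{eq:iso}, every $x\in X$ satisfies $x(i)=\sum_j\mu_j\ip{\bm b_i}{\bm b_j}x(j)$. The variable $\sum_i\sqrt{\tilde\nu_i}\,g_i\ip{\bm b_i}{\bm b_j}$ has variance $dv(j)$. Hence $G_x=\sqrt d\,P(x\sqrt v\,\zeta)$, where the $\zeta(j)$ are standard Gaussians that do not depend on $x$. They need not be independent.

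Let $x\in\cB_\alpha$ and $\norm x_{\tilde\nu}\le R$. By the Cauchy--Schwarz inequality,
\[
P\big(\abs x\sqrt v\,\abs\zeta\,\mathbf 1_{\abs x\le1}\big)\le\sqrt\alpha\,\big(P(v\zeta^2)\big)^{1/2}.
\]
Where $\abs x>1$, write $\abs x\sqrt v\,\abs\zeta=(\abs x^q)^{1/2}(vx^2)^{1/2-q/4}(v\abs\zeta^{4/q})^{q/4}$. The three outer exponents are positive and sum to $1$, so H\"older's inequality gives
\[
P\big(\abs x\sqrt v\,\abs\zeta\,\mathbf 1_{\abs x>1}\big)\le\sqrt\alpha\,(2R^2)^{1/2-q/4}\big(P(v\abs\zeta^{4/q})\big)^{q/4}.
\]
Neither bound depends on $x$. Taking expectations, and using Jensen's inequality, $Pv=1$ and $R\ge1$, proves \eqref{eq:width}.

For $x'\in\cB_\alpha$, the set $\{x-x':x\in\cB_\alpha,\ \norm{x-x'}_{\tilde\nu}\le2R\}$ lies in $\cB_{8\alpha}$. By \eqref{eq:width} and Sudakov's inequality, the logarithm of its covering number at radius $R$ is $O(d\alpha R^{-q})$. Therefore
\[
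\log N(\cB_\alpha,\norm\cdot_{\tilde\nu},R)\le\log N(\cB_\alpha,\norm\cdot_{\tilde\nu},2R)+O(d\alpha R^{-q}).
\]
The covering number is $1$ at large radii. Summing over the radii $R,2R,4R,\dots$ proves \eqref{eq:cover}.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $m\ge1$ and $i_1,\dots,i_m\in[n]$ be arbitrary. Suppose that $\xi_s(0)=0$ and $\abs{\xi_s(u)-\xi_s(v)}\le\varphi(\abs{u-v})$ for all $s,u,v$. Then $Z_x=\sum_s\sigma_s\xi_s(x(i_s))$ satisfies $\E\sup_{x\in\cB_\alpha}\abs{Z_x}\lesssim\sqrt{md\alpha}$ for all $\alpha>0$.
\end{lemma}

\begin{proof}
As before, it is enough to bound $\E\sup Z_x$. Let $\nu$ be the empirical measure of the indices, and take $\tilde\nu$ from Lemma~\ref{lem:entropy}. The function $t\mapsto\varphi(\sqrt t)^2=\min\{t,t^a\}$ is concave, so
\begin{equation}\label{eq:increment}
\Big(\sum_s\big(\xi_s(x(i_s))-\xi_s(x'(i_s))\big)^2\Big)^{1/2}\le\sqrt m\,\varphi(\norm{x-x'}_\nu)\le\sqrt{2m}\,\varphi(\norm{x-x'}_{\tilde\nu}).
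\end{equation}
For $j\ge0$, let $\cN_j\subseteq\cB_\alpha$ be a smallest $2^j$-net for $\norm\cdot_{\tilde\nu}$. Choose $J$ such that $\cN_J$ is a single point $o$. Let $\pi_j$ send each point of $\cN_j$ to a nearest point of $\cN_{j+1}$. For $z\in\cN_0$ define
\[
Y_z=\sup\{Z_x-Z_z:x\in\cB_\alpha,\ \norm{x-z}_{\tilde\nu}\le1\}.
\]
Following the maps $\pi_j$ from $\cN_0$ to $o$, we get
\begin{equation}\label{eq:chain}
\sup_{x\in\cB_\alpha}Z_x\le Z_o+\sum_{j=0}^{J-1}\max_{z\in\cN_j}(Z_z-Z_{\pi_jz})+\max_{z\in\cN_0}Y_z .
\end{equation}
The first term has mean zero. By \eqref{eq:increment} and \eqref{eq:cover}, the $j$-th summand has expectation
\[
O\Big(\sqrt m\,2^{ja}\sqrt{\log\abs{\cN_j}}\Big)=O\big(\sqrt{md\alpha}\,2^{j(a-q/2)}\big).
\]
These bounds sum to $O(\sqrt{md\alpha})$ because $2a<q$.

For the last term, note that the $\xi_s$ are $1$-Lipschitz, $x-z\in\cB_{8\alpha}$ and $\nu\le2\tilde\nu$. Fact~\ref{fact:tools}(a),(d) and \eqref{eq:width} give
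\[
\E Y_z\lesssim\sqrt m\,\E\sup\{G_x:x\in\cB_{8\alpha},\ \norm x_{\tilde\nu}\le1\}\lesssim\sqrt{md\alpha}.
\]
By Fact~\ref{fact:tools}(b) and \eqref{eq:increment}, $Y_z-\E Y_z$ is subgaussian with parameter $O(\sqrt m)$. Hence $\E\max_zY_z\lesssim\sqrt{md\alpha}+\sqrt{m\log\abs{\cN_0}}\lesssim\sqrt{md\alpha}$. Taking expectations in \eqref{eq:chain} finishes the proof.
\end{proof}

\section{Lower Bound}

A one-shot algorithm with budget $M$ chooses at most $M$ indices, using the matrices and its own randomness. It reads their labels and then outputs a solution for each model. The following bound allows any constant approximation factor.

\begin{theorem}\label{thm:lower}
Let $p\ge1$, $\bar\gamma\ge1$ and $f(t)=\min\{1,(t-1)_+\}$. There is $c=c(p,\bar\gamma)>0$ with the following property. Let $0<\gamma\le\bar\gamma$ and $0<\eps\le\min\{\gamma,c\}$, and let $1\le g\le k$ be integers. Suppose that $d\ge1/\eps$ if $p<2$, and that $d\ge c^{-1}\log(1/\eps)$ if $p\ge2$. Then there are $n$ and matrices $A^1,\dots,A^k\in\R^{n\times d}$ of rank $d$, with $T=gd$, for which the following holds. If a one-shot algorithm satisfies \eqref{eq:goal} (with $L=1$) for all $j$ simultaneously with probability at least $2/3$, for every $\bm y$, then its budget is at least
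\[
c\cdot\frac{Td^{\max\{p/2-1,0\}}\log(2kd/T)}{\eps\gamma^{\bp}}.
\]
\end{theorem}

The rows of the matrices are taken from the following family.

\begin{lemma}\label{lem:code}
Let $\Delta\ge6$. Suppose that $d\ge\Delta$ if $p<2$, and that $d\ge C\log\Delta$ if $p\ge2$. There are $N\gtrsim D\Delta$ unit vectors $\bm a_1,\dots,\bm a_N$ spanning $\R^d$ such that
\[
\abs{\ip{\bm a_i}{\bm a_j}}\le\tfrac12\quad(i\ne j),\qquad\sum_{j=1}^N\abs{\ip{\bm a_i}{\bm a_j}}^p\le\Delta\quad(i\in[N]).
\]
\end{lemma}

\begin{proof}
For $p<2$, let $t=\lfloor\Delta/3\rfloor\ge2$. Join two elements of $\mathbb Z/d\mathbb Z$ if their cyclic distance is at most $t$, and take the vector $(\bm e_u+\bm e_v)/\sqrt2$ for each of the $dt$ edges $uv$. Each vector has inner product $1/2$ with $4t-2$ others and is orthogonal to the rest. So the sum is at most $2t\le\Delta$. The vectors span $\R^d$ because the graph is connected and contains a triangle.

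For $p\ge2$, draw $N'=\lceil c'\Delta d^{p/2}\rceil$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$, where $c'\le1/2$ is a small constant. By Khintchine's inequality, $\E\sum_{j\ne i}\abs{\ip{\bm a_i}{\bm a_j}}^p\le\Delta/16$. The average of these sums over $i$ is thus at most $\Delta/8$ with probability at least $1/2$. By Hoeffding's inequality, some pair has $\abs{\ip{\bm a_i}{\bm a_j}}>1/2$ with probability at most $N'^2e^{-d/8}\le1/4$, if $C$ is large. Fix an outcome with a small average and no such pair. Keep the vectors whose sum is at most $\Delta/4$, of which there are at least $N'/2$, and add $\bm e_1,\dots,\bm e_d$. The new inner products have absolute value at most $d^{-1/2}\le1/2$. The full sum is at most $1+\Delta/4+d^{1-p/2}\le\Delta$ for a kept vector, and at most $1+N'd^{-p/2}\le\Delta$ for a basis vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
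Constants in this proof may also depend on $\bar\gamma$. The construction has parameters $\Delta\in[6,1/\eps]$, $\kappa\in(0,1/4]$ and $s\ge1$, and two vectors $\bm y^{\mathrm H},\bm y^{\mathrm L}\in\R^s$. We choose them at the end. Take $\bm a_1,\dots,\bm a_N$ from Lemma~\ref{lem:code}, and let $b=1+\lfloor\log_2(k/g)\rfloor\gtrsim\log(2k/g)$.

\emph{The instance.} Divide the rows into \emph{cells} of $s$ rows each, indexed by
\[
(t,i,l,e)\in[g]\times[N]\times[b]\times\{\pm1\}.
\]
The two cells with the same $(t,i,l)$ form a \emph{pair}. There is a model $(t,\bm\sigma)$ for each $t\in[g]$ and each $\bm\sigma\in\{\pm1\}^b$ with $\sigma_1=1$. In this model, every row of cell $(t,i,l,e)$ equals $e\sigma_l\bm a_i$, and the rows with another first index are zero. This gives $g2^{b-1}\le k$ models, and we repeat one of them to reach $k$. Lewis weights do not depend on the signs of the rows, so $T=gd$.

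To generate $\bm y$, choose $(t,i)\in[g]\times[N]$ and $\bm\zeta\in\{\pm1\}^b$ uniformly. For each $l$, fill the \emph{heavy} cell $(t,i,l,\zeta_l)$ with a random permutation of $\bm y^{\mathrm H}$, and the cell $(t,i,l,-\zeta_l)$ with a random permutation of $\bm y^{\mathrm L}$. The permutations are uniform and independent. All other labels are zero.

\emph{A valid solution reveals a sign.} For $\bm v\in\R^s$ let $\Gamma(\bm v,u)=\frac1s\sum_{j}(\abs{v_j}^p-\abs{v_j-u}^p)$, and put
\[
Y=\frac{\norm{\bm y^{\mathrm H}}_p^p+\norm{\bm y^{\mathrm L}}_p^p}s,\qquad G(\beta)=\max_{u\in[0,1]}\big[\beta\,\Gamma(\bm y^{\mathrm H},u)+(1-\beta)\Gamma(\bm y^{\mathrm L},u)\big]\ge0 .
\]
Consider a model $(t,\bm\sigma)$ with the chosen $t$, and let $\beta$ be the fraction of $l$ with $\sigma_l=\zeta_l$. A fraction $\beta$ of the $b$ cells with row $\bm a_i$ are heavy, and so is a fraction $1-\beta$ of the $b$ cells with row $-\bm a_i$.

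If $\ip{\bm a_i}\bth\ge0$, the prediction is $0$ on the rows $-\bm a_i$ and some $u\in[0,1]$ on the rows $\bm a_i$. The loss is then at least $bs(Y-G(\beta))$. This value is attained at $\bth=(1+u)\bm a_i$ for the best $u$, since that vector predicts $0$ on all rows $\pm\bm a_j$ with $j\ne i$. In the same way, the least loss over $\ip{\bm a_i}\bth\le0$ is $bs(Y-G(1-\beta))$. In particular some minimizer has the form $\pm(1+u)\bm a_i$, so the additive term in \eqref{eq:goal} is at most $\eps\cdot2bs\cdot2^p\Delta$. We shall ensure that
\begin{equation}\label{eq:gap}
G(\beta)-G(1-\beta)>\gamma\,(Y-G(\beta))+2^{p+1}\eps\Delta\qquad\text{for all }\beta\in[1-\kappa,1].
\end{equation}
Then \eqref{eq:goal} forces $\ip{\bm a_i}{\tilde\bth}>0$ if $\beta\ge1-\kappa$, and $\ip{\bm a_i}{\tilde\bth}<0$ if $\beta\le\kappa$.

\emph{A coupling.} Fix the randomness of the algorithm so that it succeeds with probability at least $2/3$ on the random $\bm y$. Its set of at most $M$ queries is now fixed. Given that $(t,i)$ was chosen, let $\tau_{til}$ be the total variation distance between the laws of the queried labels in pair $(t,i,l)$ under $\zeta_l=1$ and under $\zeta_l=-1$. We claim that the average $\bar\tau$ of these $gNb$ numbers satisfies
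\begin{equation}\label{eq:tv}
\bar\tau>\kappa/4 .
\end{equation}
Suppose not, and choose $(t,i)$ uniformly. Independently for each $l$, draw labelings $\bm z_l^{+1},\bm z_l^{-1}$ of the pair from the two conditional laws, coupled so that their queried entries agree with probability $1-\tau_{til}$. Draw $\bm\zeta$ uniformly and independently of these. Set $\zeta'_l=-\zeta_l$ if the queried entries agree, and $\zeta'_l=\zeta_l$ otherwise. Then $\bm\zeta'$ is also uniform and independent of the labelings. Build $\bm y$ from the $\bm z_l^{\zeta_l}$ and $\bm y'$ from the $\bm z_l^{\zeta'_l}$. Both have the law described above. They agree on every query, so the algorithm gives the same output on both.

By Markov's inequality, with probability at least $3/4$ at most $\kappa b$ indices have $\zeta'_l=\zeta_l$. In that case consider the model $(t,\zeta_1\bm\zeta)$. One of $\bm y,\bm y'$ has $\beta\ge1-\kappa$ and the other has $\beta\le\kappa$, so the common output is invalid for at least one of them. The failure probability is therefore at least $3/8>1/3$. This contradiction proves \eqref{eq:tv}.

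\emph{Choice of parameters.} Let $\gamma_0=1/5000$. Write $m$ for the number of queries in a given pair; its average over the pairs is at most $M/(gNb)$. The function
\[
G_0(z)=\max_{u\in[0,1]}\big[z(1-(1-u)^p)-(1-z)u^p\big]
\]
is convex on $[0,1]$, with $G_0(0)=0$ and $2z-1\le G_0(z)\le z$.

\emph{Case 1: $\gamma>\gamma_0$.} Take $s=1$, $\bm y^{\mathrm H}=1$, $\bm y^{\mathrm L}=0$, $\kappa=1/(6+4\bar\gamma)$ and $\Delta=2^{-p-3}/\eps$. Then $Y=1$ and $G=G_0$. The left side of \eqref{eq:gap} is at least $1-3\kappa=\frac12+2\bar\gamma\kappa$, and the right side is at most $2\bar\gamma\kappa+\frac14$. Since $\tau_{til}\le m$, \eqref{eq:tv} gives $M\gtrsim gNb\gtrsim gbD/\eps$.

\emph{Case 2: $\gamma\le\gamma_0$ and $p\ge2$.} Take $s=\lfloor(8\gamma)^{1-p}/2\rfloor$ and $H=(2s)^{1/(p-1)}\in[1,1/(8\gamma)]$. Let $\bm y^{\mathrm H}=(H,0,\dots,0)$, $\bm y^{\mathrm L}=0$, $\kappa=1/(8p+8)$ and $\Delta=2^{-p-3}/\eps$. Then $Y=2H\le1/(4\gamma)$. From $H^{p-1}\le H^p-(H-1)^p\le pH^{p-1}$ we get $2\beta-1\le G(\beta)\le2p\beta$. The left side of \eqref{eq:gap} is at least $1-(2+2p)\kappa=3/4$, and the right side is at most $1/2$. Under either sign, all queried labels in the pair are zero with probability at least $1-m/s$. So $\tau_{til}\le m/s$, and \eqref{eq:tv} gives $M\gtrsim gNbs\gtrsim gbD/(\eps\gamma^{p-1})$.

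\emph{Case 3: $\gamma\le\gamma_0$ and $p<2$.} Take a rational $\eta\in[288\gamma,576\gamma]$, so that $\eta\le1/8$. Let $\kappa=1/4$ and $\Delta=\eta/(48\eps)$, which is at least $6$ because $\eps\le\gamma$. Put $M_0=gNb/\eta^2$, and choose $s\ge64M_0^2$ such that $s/4$ and $\eta s$ are integers. Let $\bm y^{\mathrm H},\bm y^{\mathrm L}\in\{0,1\}^s$ have fractions $3/4+\eta$ and $3/4$ of ones. Then $Y\le2$ and $G(\beta)=G_0(3/4+\beta\eta)$. By convexity, the slopes of $G_0$ on $[3/4,1]$ are at least $G_0(3/4)/(3/4)\ge2/3$. The left side of \eqref{eq:gap} is thus at least $\eta/3$, and the right side is at most $2\gamma+\eta/6<\eta/3$.

Suppose that $M\le M_0$. Comparing sampling with and without replacement, the $m$ queried labels of a pair are, under either sign, within total variation distance $m^2/s$ of independent Bernoulli variables. The Kullback--Leibler divergence between the Bernoulli laws with means $3/4$ and $3/4+\eta$ is at most $10\eta^2$ in either order. Pinsker's inequality gives
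\[
\tau_{til}\le3\eta\sqrt m+2m^2/s\le3\eta\sqrt m+\kappa/8 .
\]
By \eqref{eq:tv} and Jensen's inequality, $3\eta\sqrt{M/(gNb)}>\kappa/8$. Whether or not $M\le M_0$, we conclude that $M\gtrsim M_0\gtrsim gbd/(\eps\gamma)$.

In all three cases $M\gtrsim gbD/(\eps\gamma^{\bp})$. Since $gD=Td^{\max\{p/2-1,0\}}$, the theorem follows.
\end{proof}

\paragraph{Remark.} For $k=1$, Cases 1 and 2 also apply to adaptive algorithms. In these cases $\bm y$ has one nonzero entry, at a uniform position among $n=2Ns$ rows. Fix the randomness of the algorithm and run it on the zero vector. With probability at least $1-M/n$, the nonzero entry is not among its queries, and the run on $\bm y$ is identical. The output of this run has the required sign with probability at most $1/2$. So $2/3\le1/2+M/n$, and $M\ge n/6$. Thus the three new lower bounds in Table~\ref{tab:results} hold for all algorithms.

\section{Conclusion}

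Sampling by maximum Lewis weights, followed by a median of penalized fits and a control-variate refinement, solves one-shot AL for $k$ neuron models with $O(Td^{\max\{p/2-1,0\}}\log(2k)/(\eps\gamma^{\bp}))$ labels. For large $d$, small $\eps\le\gamma$ and $T\le d\sqrt k$, this is optimal up to a constant factor. In particular, it settles the single-model query complexity in high dimension for both guarantees studied before. We have not determined the exact dependence on $k$ when $T$ is close to $kd$, or the complexity when $d$ is small compared with $1/\eps$ (for $p<2$) or $\log(1/\eps)$ (for $p\ge2$). It also remains to find the activations for which these bounds can be attained in polynomial time.

\end{document}
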